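# High-Dimensional Sequential Change Detection to Within a Fraction of a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of a change from the standard normal law on $\mathbb R^p$ to a normal law with unknown mean and covariance, as $p$ grows with the logarithm $b$ of the average run length. For $b\gg p^2$, Malinas, Song, Robinson and Hero gave the leading term of the delay of a plug-in CuSum procedure based on covariance shrinkage. We determine the optimal delay over all stopping rules up to an additive $o(1)$. Our benchmark is the best rule that knows the post-change parameters up to a rotation. For $b\gg p^2$ with $\log b=o(p)$, its delay is $T+\frac12+o(1)$, where $T$ is the time at which the accumulated Kullback-Leibler information, net of the cost of learning the rotation, reaches $b$. One mixture procedure, which is not given the parameters, comes within $o(1)$ samples of the benchmark at every parameter when $p^2\lesssim b\ll p^3$. No rule does so when $b\gtrsim p^3$. There the minimax excess delay, multiplied by the divergence per coordinate, is $\log(b/p^3)+O(1)$.

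## I. Introduction

Let independent observations $\mathbf x_1,\mathbf x_2,\ldots\in\mathbb R^p$ arrive one at a time, with
$$\mathbf x_t\sim\begin{cases}\mathcal N(\mathbf 0,\mathbf I),&t\le\nu,\\ \mathcal N(\boldsymbol\mu,\boldsymbol\Sigma),&t>\nu.\end{cases}$$
Both the change point $\nu$ and the parameter $\theta=(\boldsymbol\mu,\boldsymbol\Sigma)$ are unknown, and $p$ is large. Quickest change detection (QCD) asks for an alarm soon after $\nu$, with a mean time to false alarm of at least $e^b$.

Malinas, Song, Robinson and Hero [1] treated this problem by substituting the sample mean and a shrinkage covariance estimate into the CuSum recursion. Their main theorem gives the delay of such a rule when $b\gg p^2$. It leaves an error of $o(b/p)$ samples, where $b/p\gg p$, and it compares shrinkage rules only with each other and with the known-parameter CuSum.

This paper has two main results. The first identifies, to within $o(1)$ samples, the smallest delay of any rule that knows $\theta$ up to a rotation. This is a lower bound for every rotation-invariant rule, including those of [1]. The second gives the cost of not knowing the rest of $\theta$, namely the $p$ eigenvalues and the $p$ magnitudes of the mean in the eigenbasis. These $2p$ parameters cost a vanishing fraction of one sample if and only if $b=o(p^3)$. Beyond that threshold we find their cost up to an additive constant.

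## II. Non-Bayesian Detection with Mixture Likelihoods

We use Lorden's criteria [2],
$$\mathsf{WADD}_\theta(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_{\nu,\theta}[(\tau-\nu)^+\mid\mathbf x_1,\ldots,\mathbf x_\nu],\qquad \mathsf{ARL}(\tau)=\mathbb E_\infty\tau .$$
Including $\nu=0$ would change nothing below. Call $\tau$ *feasible* if $\mathsf{ARL}(\tau)\ge e^b$.

Let $f_\theta$ be the post-change density and $f_0$ the standard one. Write $P_\theta$ and $P_\infty$ for the laws with $\nu=0$ and $\nu=\infty$. A superscript $t$ restricts a law to the first $t$ samples. Put
$$D=D(\theta)=\mathrm{KL}(f_\theta\|f_0)=\tfrac12\big[\|\boldsymbol\mu\|^2+\operatorname{tr}\boldsymbol\Sigma-\log|\boldsymbol\Sigma|-p\big].$$
For a prior $\Pi$, let $P_\Pi=\int P_\theta\,d\Pi$ and
$$\Lambda_t=\log\frac{dP_\Pi^t}{dP_\infty^t},\qquad \sigma_\Pi(a)=\inf\{t\ge1:\Lambda_t\ge a\}.$$
The mixture CuSum rule is
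$$\tau_\Pi=\inf\Big\{t:\ \max_{0\le k<t}\ \log\int\prod_{j=k+1}^t\frac{f_\theta(\mathbf x_j)}{f_0(\mathbf x_j)}\,d\Pi(\theta)\ge b\Big\}.$$
Ville's inequality gives $P_\infty(\sigma_\Pi(a)<\infty)\le e^{-a}$. Lorden's reduction to one-sided tests [2, Theorem 2] then gives
$$\mathsf{ARL}(\tau_\Pi)\ge e^b,\qquad \mathsf{WADD}_\theta(\tau_\Pi)\le\mathbb E_\theta\sigma_\Pi(b).\tag{1}$$
A point mass at the true $\theta$ yields Page's CuSum rule $\tau_c$ [3].

## III. Large-Sample and Plug-In Asymptotics

For fixed $p$, mixture rules have been analyzed to high order through nonlinear renewal theory [4]–[6], and lower bounds follow from Lai's change of measure [7]. Plug-in versions include [8], the window-limited CuSum of [9], and its James-Stein variant [10]. Halme, Poor and Koivunen [11] combine several predictive densities. In fixed dimension, each unknown parameter costs about $(\log b)/(2D)$ samples. These expansions do not apply when $p$ grows with $b$.

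In growing dimension, Bao, Cheong, Li and Qiu [12] monitor linear spectral statistics and obtain the order of their delay at a fixed false alarm probability. The closest work is [1]. There the window length $n$ satisfies $p/n\to\gamma$ and $n=o(\sqrt b)$, the spectral distribution of $\boldsymbol\Sigma$ tends to $H$, and $D/p\to D_\infty$. A rule is scored by
$$\mathcal L(\tau)=\frac pb\big[\mathsf{WADD}_\theta(\tau)-\mathsf{WADD}_\theta(\tau_c)\big].$$
Theorem IV.4 of [1] states that a rule with limiting shrinkage function $\delta$ has
$$\mathcal L\to\frac{\mathcal D_\infty(\delta)}{D_\infty[D_\infty-\mathcal D_\infty(\delta)]}.\tag{2}$$
Here $\mathcal D_\infty(\delta)$ is the limiting divergence per coordinate between the true and estimated laws.

## IV. High-Dimensional QCD to Within One Sample

Fix $B\ge10$ and let $p\to\infty$. We use two assumptions.

**[Class]** The parameter lies in $\Theta=\{\theta\in\bar\Theta:D(\theta)\ge p/B\}$, where
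$$\bar\Theta=\{(\boldsymbol\mu,\boldsymbol\Sigma):\ B^{-1}\mathbf I\preceq\boldsymbol\Sigma\preceq B\mathbf I,\ \|\boldsymbol\mu\|^2\le Bp\}.$$

**[Level]** The threshold satisfies $b\ge p^2/B$ and $\log b=o(p)$.

The parameter assumptions of [1] imply [Class] for some $B$. We need no limiting spectrum. Positive constants $c,C$ depend only on $B$, and error terms are uniform over $\Theta$.

### A. High-Dimensional Optimal Delay

For an orthogonal matrix $\mathbf U$, write $\mathbf U\theta=(\mathbf U\boldsymbol\mu,\mathbf U\boldsymbol\Sigma\mathbf U^\top)$.

**Definition IV.1 (Benchmark).** Let
$$W_\theta(b)=\inf_{\tau\text{ feasible}}\ \sup_{\mathbf U}\mathsf{WADD}_{\mathbf U\theta}(\tau).$$

The rule in this infimum may depend on $\theta$. If a feasible $\tau$ is unchanged by a common rotation of the observations, then $\mathsf{WADD}_\theta(\tau)\ge W_\theta(b)$.

Let $\Pi_\theta$ be the law of $\mathbf U\theta$ for Haar-distributed $\mathbf U$, and put $Q_\theta=P_{\Pi_\theta}$. Likelihood ratios of this kind appear in the sphericity tests of [13].

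**Definition IV.2 (Cumulative estimation loss).** Let $I_\theta(t)=\mathrm{KL}(P_\theta^t\|Q_\theta^t)$, interpolated linearly between integers. Define $T_\theta(b)$ as the solution $T$ of
$$TD(\theta)-I_\theta(T)=b.$$

By symmetry, $I_\theta(t)$ is the mutual information between $\mathbf U$ and $t$ conditionally i.i.d. samples. It is therefore nondecreasing and concave. It is $o(t)$ by (6) below, so $T_\theta(b)$ exists and is unique.

**Theorem IV.3.** *Under [Class] and [Level], $W_\theta(b)=T_\theta(b)+O(1)$. If also $b/p^2\to\infty$, then*
$$W_\theta(b)=T_\theta(b)+\tfrac12+o(1).$$

The increment $I_\theta(k+1)-I_\theta(k)$ is the expected divergence between $f_\theta$ and the Bayes predictive density based on $k$ samples. So the theorem has the form found in [1], with an estimation loss subtracted from $D$. The loss is now averaged over all window lengths up to $T$, the statement covers all rules, and the error is $o(1)$ samples.

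### B. High-Dimensional Adaptive Procedure

We build one prior from finite nets of the set of orbits.

**Proposition IV.4.** *For each integer $M\ge1$ there is a finite set $\mathcal C_M\subset\bar\Theta$ such that every $\theta\in\bar\Theta$ has $\mathrm{KL}(f_\theta\|f_{\mathbf U\theta'})\le Cp/M^2$ for some $\theta'\in\mathcal C_M$ and some $\mathbf U$. Moreover,*
$$\log|\mathcal C_M|\le\begin{cases}CM\log(ep/M),&M\le p,\\ 2p\log(M/p)+Cp+\log M,&M\ge p.\end{cases}$$

**Definition IV.5 (Adaptive procedure).** Let $\tau^*=\tau_{\Pi^*}$, where
$$\Pi^*=\sum_{M\ge1}\frac1{M(M+1)|\mathcal C_M|}\sum_{\theta'\in\mathcal C_M}\Pi_{\theta'}.$$

The prior depends only on $p$ and $B$. Put $R_\theta(t)=\mathrm{KL}(Q_\theta^t\|P_{\Pi^*}^t)$. Keeping one term of the mixture and using convexity of KL gives
$$R_\theta(t)\le\log\big(M(M+1)|\mathcal C_M|\big)+Ctp/M^2.$$
The choices $M=\lceil(tp)^{1/3}\rceil$ and $M=\lceil\sqrt t\rceil$ yield
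$$R_\theta(t)\le\begin{cases}C(tp)^{1/3}\log(ep^2/t),&t\le p^2,\\ p\log(t/p^2)+Cp+C\log t,&t\ge p^2.\end{cases}\tag{3}$$
This saving from symmetry is analogous to the one for patterns of sequences in [14]. The next result shows that (3) is sharp once $t\gtrsim p^2$.

**Proposition IV.6.** *Fix $\varepsilon>0$. For large $p$ and every integer $t\ge\varepsilon p^2$, there is a family $(\theta_\omega)_{\omega\in\Omega}\subset\Theta$ with the following properties. First, $\log|\Omega|\le p\log t$. Second, the numbers $D(\theta_\omega)$ are at most $2p$ and differ by $O(1)$. Third, $\Pi=|\Omega|^{-1}\sum_\omega\Pi_{\theta_\omega}$ satisfies*
$$\frac1{|\Omega|}\sum_\omega\mathrm{KL}(Q_{\theta_\omega}^t\|P_\Pi^t)\ge\max\big\{c\min(p,\sqrt t),\ p\log(t/p^2)-Cp\big\}.$$

We measure the price of adaptation by
$$\Delta(\tau)=\sup_{\theta\in\Theta}\frac{D(\theta)}p\big[\mathsf{WADD}_\theta(\tau)-W_\theta(b)\big].$$
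This is nonnegative for feasible $\tau$. The weight $D/p$ lies between two positive constants.

**Theorem IV.7.** *Assume [Class] and [Level]. The rule $\tau^*$ is feasible, and the following hold.*

1. *If $b=o(p^3)$, then $\mathsf{WADD}_\theta(\tau^*)=W_\theta(b)+o(1)$ uniformly over $\Theta$.*
2. *If $\liminf b/p^3>0$, then $\liminf\,\inf_{\tau\text{ feasible}}\Delta(\tau)>0$.*
3. *Both $\Delta(\tau^*)$ and $\inf_{\tau\text{ feasible}}\Delta(\tau)$ equal $\max\{\log(b/p^3),0\}+O(1)$.*

The threshold has a simple meaning. The alarm comes after $t\asymp b/p$ samples, which resolve eigenvalues to accuracy $t^{-1/2}$. Eigenvalues spaced $1/p$ apart become individually visible when $t\asymp p^2$. From then on, each of the $2p$ parameters costs $\frac12\log(t/p^2)$ nats.

We also obtain the exact rate of the best possible loss in the setting of (2). No upper bound on $b$ is needed here.

**Corollary IV.8.** *Assume [Class], $D/p\to D_\infty$ and $b/p^2\to\infty$. Then*
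$$\mathcal L(\tau^*)\le(1+o(1))\,\frac{p^2\log(b/p^2)}{4D_\infty b}\longrightarrow0 .$$
*If the spectral distribution of $\boldsymbol\Sigma$ tends to a continuous $H$, then the right side is also a lower bound on $\mathcal L(\tau)$ for every feasible rotation-invariant rule.*

## V. Conclusion

We found the optimal high-dimensional detection delay up to $o(1)$ samples, and showed that one rule attains it at all parameters exactly when $b=o(p^3)$, within the range [Level]. The rule $\tau^*$ uses the whole past and integrates over the orthogonal group, so it is far more expensive than the windowed rules of [1]. We do not know whether an efficient rule has the same accuracy. The range $b\ll p^2$ is not treated.

## Appendix A. Estimates for the Mixture Statistic

On $\bar\Theta$,
$$\mathrm{KL}(f_\theta\|f_{\theta'})\asymp\|\boldsymbol\mu-\boldsymbol\mu'\|^2+\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_F^2.\tag{4}$$
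Fix $\theta\in\Theta$ and a prior $\Pi$ on $\bar\Theta$. Expectations are under $P_\theta$. Put
$$\ell_t=\log\frac{dP_\theta^t}{dP_\infty^t},\quad \xi_t=\ell_t-\Lambda_t,\quad J(t)=\mathbb E\xi_t,\quad K(t)=\mathbb E\Lambda_t=tD-J(t),$$
and interpolate $J$ and $K$ linearly. Since $e^{-\xi_t}$ is a martingale, $\xi_t$ is a submartingale.

A rotation-invariant statistic has the same law under $P_\theta$ and $Q_\theta$. Hence, for a rotation-invariant prior,
$$J(t)=I_\theta(t)+\mathrm{KL}(Q_\theta^t\|P_\Pi^t).\tag{5}$$

The set $\bar\Theta$ lies in a ball of radius $C\sqrt p$ in dimension $k=p(p+3)/2$. It therefore has a $(p/\sqrt t)$-net with at most $(1+C\sqrt{t/p})^k$ points. Mutual information is at most the largest divergence from any fixed law. Taking the uniform mixture over the net, as in [15], and using (4), we get
$$I_\theta(t)\le\tfrac14p(p+3)\log(1+t/p)+Cp^2.\tag{6}$$

Let $\langle\cdot\rangle_t$ be the posterior average over $\theta'$ after $t$ samples, and let $\kappa(\theta')=\mathrm{KL}(f_\theta\|f_{\theta'})$.

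**Lemma 1.** *For integers $t\ge1$:*

(a) $\|\Lambda_t-K(t)\|_{L^{16}}\le C\sqrt{tp}$.

(b) $0\le J(t+1)-J(t)\le\mathbb E\langle\kappa\rangle_t\le C(p^2+J(t))/t$.

(c) *If $t\ge p$, the total variation distance between the laws of $\Lambda_t$ and $\Lambda_t+u$ is at most $C\big(|u|+\sqrt{p^2+J(t)}\big)/\sqrt{tp}$.*

*Proof.* Write $\mathbf x_k=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf z_k$ and $\mathbf Z=[\mathbf z_1\cdots\mathbf z_t]$. Gradients are taken in $\mathbf Z$.

(a) The gradient $\nabla\Lambda_t$ is a posterior average of gradients of Gaussian log-likelihood ratios. So $|\nabla\Lambda_t|\le C(\|\mathbf Z\|_F+\sqrt{tp})$. Apply the Gaussian inequality $\|F-\mathbb EF\|_{L^q}\le C_q\|\,|\nabla F|\,\|_{L^q}$ [16].

(b) The increment of $J$ equals $\mathbb E\,\mathrm{KL}(f_\theta\|\langle f_{\theta'}\rangle_t)$. This gives the first two inequalities, by convexity.

In the $\mathbf z$ coordinates, $f_{\theta'}$ is $\mathcal N(\mathbf m,\mathbf A^{-1})$ with $B^{-2}\mathbf I\preceq\mathbf A\preceq B^2\mathbf I$, and $\kappa\asymp\|\mathbf I-\mathbf A\|_F^2+\|\mathbf m\|^2$. The log-likelihood ratio of $\theta'$ to $\theta$ is
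$$G=\tfrac12\operatorname{tr}\big[(\mathbf I-\mathbf A)(\mathbf Z\mathbf Z^\top-t\mathbf I)\big]+\mathbf m^\top\mathbf A\mathbf Z\mathbf 1-t\kappa .$$
Let $\Gamma=\|\mathbf Z\mathbf Z^\top-t\mathbf I\|_F+\|\mathbf Z\mathbf 1\|$, so that $\mathbb E\Gamma^2\le Ctp^2$. Then
$$G\le C\Gamma\sqrt\kappa-t\kappa\le C\Gamma^2/t-t\kappa/2.$$
The divergence of the posterior from the prior is $\langle G\rangle_t+\xi_t\ge0$. Hence $t\langle\kappa\rangle_t\le2\xi_t+C\Gamma^2/t$. Take expectations.

(c) We have $\nabla\xi_t=-\langle\nabla G\rangle_t$ and $\nabla G=(\mathbf I-\mathbf A)\mathbf Z+\mathbf A\mathbf m\mathbf 1^\top$. Therefore
$$|\nabla\xi_t|\le C\big(1+\|\mathbf Z\|_{\rm op}/\sqrt t\big)\sqrt{t\langle\kappa\rangle_t}.$$
The columns of $\nabla\ell_t$ are $(\boldsymbol\Sigma-\mathbf I)\mathbf z_k+\boldsymbol\Sigma^{1/2}\boldsymbol\mu$. Thus $s:=\mathbb E|\nabla\ell_t|^2\asymp tD\asymp tp$.

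Let $\chi=\mathbf Z\cdot\nabla\ell_t-\operatorname{div}\nabla\ell_t$, which has mean zero. Both $\chi$ and $|\nabla\ell_t|^2$ have variance at most $Ctp$. For $t\ge p$ we have $\mathbb E\|\mathbf Z\|_{\rm op}^4\le Ct^2$, so Hölder's inequality and (b) give
$$\mathbb E|\nabla\xi_t\cdot\nabla\ell_t|\le C\sqrt{tp}\sqrt{p^2+J(t)}.$$

For continuous $\phi$ with $|\phi|\le1$, put $\Phi(x)=\int_x^{x+u}\phi$. Then $|\Phi|\le|u|$, and $\Phi'(x)=\phi(x+u)-\phi(x)$. Gaussian integration by parts gives
$$s\,\mathbb E\Phi'(\Lambda_t)=\mathbb E[\Phi(\Lambda_t)\chi]+\mathbb E\big[\Phi'(\Lambda_t)\big(s-|\nabla\ell_t|^2+\nabla\xi_t\cdot\nabla\ell_t\big)\big].$$
Insert the preceding bounds and divide by $s$. ∎

## Appendix B. First Passage and the Converse

Call $\Pi$ *regular at $\theta$* if $J(t)\le Cp^2\log(2+t/p)$ for all $t$. By (3), (5) and (6), this holds for $\Pi_\theta$ and $\Pi^*$. It also holds for the point mass at $\theta$.

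**Lemma 2.** *Let $\Pi$ be regular at $\theta$, and let $a/p^2\to\infty$. For large $p$, the equation $K(T)=a$ has a unique root, and $T\sim a/D$. Moreover,*
$$\mathbb E\sigma_\Pi(a)=T+O(1+p^{-1}\log a).$$
*If $\log a=o(p)$, then $\mathbb E\sigma_\Pi(a)=T+\frac12+o(1)$. Both statements also hold for $\sigma_\Pi(a)\wedge N$ when $N\ge2T$.*

*Proof. Step 1: localization.* By Lemma 1(b), for $t\ge p$ the slope of $K$ lies between
$$D-C(p^2/t)\log(2+t/p)\quad\text{and}\quad D.\tag{7}$$
So it is at least $D/2$ for $t\ge C_1p$, with $C_1$ a large constant. For $t\le C_1p$ we have $K(t)\le tD\le a/2$. This proves the claims about $T$ and gives $|K(t)-a|\ge cp|t-T|$ for all $t$.

Write $\sigma=\sigma_\Pi(a)$ and $r=T/p\to\infty$. By Lemma 1(a),
$$P(\sigma=t)\ \ (t<T)\quad\text{and}\quad P(\sigma>t)\ \ (t>T)\quad\text{are at most}\quad\frac{C(t/p)^8}{|t-T|^{16}}.\tag{8}$$
Set $w=r^{2/3}$, $t_0=\lfloor T-w\rfloor$ and $t_1=\lceil T+w\rceil$. Let $E=\{t_0<\sigma\le t_1\}$ and $\tilde\sigma=(\sigma\vee t_0)\wedge t_1$. Summing (8), with $t/p\le r+|t-T|$, gives
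$$P(E^c)\le Cr^{-2},\qquad\mathbb E|\sigma-\tilde\sigma|\to0.$$
The second bound also covers $\sigma\wedge N$.

*Step 2: Wald's identity.* Lemma 1(b) gives
$$J(t_1)-J(t_0)\le Cpr^{-1/3}\log r=o(p).$$
Optional sampling places $\mathbb E\xi_{\tilde\sigma}$ in $[J(t_0),J(t_1)]$. With $X=\Lambda_{\tilde\sigma}-a$, it follows that
$$D\,\mathbb E\tilde\sigma=\mathbb E\ell_{\tilde\sigma}=a+\mathbb EX+\mathbb E\xi_{\tilde\sigma}=DT+\mathbb EX+o(p).$$
On $E^c$, $X$ equals $\Lambda_{t_0}-a$ or $\Lambda_{t_1}-a$. Each has $L^2$ norm at most $Cpw$, so $E^c$ contributes at most $Cpw/r=o(p)$ to $\mathbb EX$.

On $E$,
$$0\le X\le\Lambda_\sigma-\Lambda_{\sigma-1}\le\tfrac p2\log B+\tfrac12\max_{t\le t_1}\|\mathbf x_t\|^2.$$
The right side has $L^2$ norm $O(p+\log a)$. This proves the first expansion. If $\log a=o(p)$, then $X\mathbb 1_E/D$ is uniformly integrable. It remains to show that $X/D$ tends in law to the uniform law on $[0,1]$.

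*Step 3: the overshoot.* Let $\eta_t=\xi_t-\xi_{t_0}$ for $t_0\le t\le t_1$. Since $e^{-\eta_t}$ is a martingale of mean one, $P(\min\eta_t\le-u)\le e^{-u}$ and $\mathbb E\eta_{t_1}^-\le1$. Doob's inequality gives
$$P(\max\eta_t\ge u)\le\big(J(t_1)-J(t_0)+1\big)/u.$$
Thus $\max|\eta_t|=o_P(p)$.

The walk $S_k=\ell_{t_0+k}-\ell_{t_0}$ is independent of $Y=a-\Lambda_{t_0}$. Bernstein's inequality gives $P(|S_1-D|>\delta p)\le2e^{-c\delta^2p}$ for $0<\delta\le1$. As $\log t_1=o(p)$, the first $t_1$ increments of $S$ are $D(1+o_P(1))$, uniformly. Also $0<Y<Dt_1/2$ with probability tending to one.

Let $g(y)$ be the overshoot of $S$ at its first passage over $y$. Let $V$ be independent of everything and uniform on $[0,D]$. On $[Y,Y+D]$, the function $g$ is a sawtooth of slope $-1$ with teeth of length $D(1+o_P(1))$. So $g(Y+V)/D$ is asymptotically uniform.

By Lemma 1(c) and independence, the laws of $(S,Y)$ and $(S,Y+V)$ are within $C\sqrt{(\log r)/r}$ in total variation. Hence $g(Y)/D$ is asymptotically uniform too. In particular, $Y$ is at distance at least $\delta D$ from $S_0,\ldots,S_{t_1}$ with probability $1-O(\delta)-o(1)$.

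Finally, $\Lambda_{t_0+k}-a=S_k-Y-\eta_{t_0+k}$. So, with probability tending to one, $\Lambda$ crosses $a$ at the step at which $S$ crosses $Y$. Therefore $X=g(Y)+o_P(p)$. ∎

The converse follows Lai's argument [7]. From now on, put $N=\lceil b\rceil$ and $b'=b-4\log b$.

**Lemma 3.** *For large $b$, every feasible $\tau$ and every prior $\Pi$, there is a measurable $\psi(\theta)\le\mathsf{WADD}_\theta(\tau)$ with*
$$\int\psi\,d\Pi\ge\int\mathbb E_\theta[\sigma_\Pi(b')\wedge N]\,d\Pi-3N^2b^{-4}.$$

*Proof.* Let $\alpha=3Ne^{-b}<1$. Some $\nu\in\{N,2N,\ldots\}$ satisfies $P_\infty(\tau>\nu)>0$ and $P_\infty(\tau\le\nu+N\mid\tau>\nu)\le\alpha$. Otherwise $\mathbb E_\infty\tau\le N+N/\alpha<e^b$.

Put $\psi(\theta)=\mathbb E_{\nu,\theta}[\tau-\nu\mid\tau>\nu]$. Draw $\theta$ from $\Pi$, and compute $\sigma=\sigma_\Pi(b')$ from the samples after $\nu$. These are independent of $\{\tau>\nu\}$. On $\{\sigma>t\}$ their likelihood ratio is below $e^{b'}$. So, for $t<N$,
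$$P(\tau-\nu\le t,\ \sigma>t\mid\tau>\nu)\le e^{b'}\alpha=3Nb^{-4}.$$
Hence $P(\tau-\nu>t\mid\tau>\nu)\ge P(\sigma>t)-3Nb^{-4}$. Sum over $0\le t<N$. ∎

Write $\sigma_\theta=\sigma_{\Pi_\theta}$. By invariance, Lemma 3 and (1) give
$$\mathbb E_\theta[\sigma_\theta(b')\wedge N]-o(1)\le W_\theta(b)\le\mathbb E_\theta\sigma_\theta(b).\tag{9}$$

## Appendix C. Proofs of the Propositions

### Proof of Proposition IV.4

Let $h=B/M$. Round the eigenvalues of $\boldsymbol\Sigma$ down to the grid $B^{-1}+h\mathbb Z$, obtaining $\boldsymbol\Sigma_1$. Round $\|\boldsymbol\mu\|$ down to a multiple $\rho$ of $\sqrt{Bp}/M$. The total error is $O(\sqrt p/M)$. There are at most $(M+1)\binom{p+M}p$ outcomes for the spectrum and $\rho$.

It remains to encode the direction $\mathbf u$ of $\boldsymbol\mu$, chosen arbitrarily if $\boldsymbol\mu=\mathbf 0$. Let $\boldsymbol\Sigma_1$ have $m\le\min(p,M)$ distinct eigenvalues, listed in increasing order. Write $\mathbf u=\sum_ja_j\mathbf e_j$, with $a_j\ge0$ and $\mathbf e_j$ a unit vector in the $j$th eigenspace.

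Build a binary tree on these $m$ leaves. At each level, pair adjacent nodes and carry an unpaired last node upward. Level $l$ creates $m_l\le2^{1-l}m$ nodes, and $\sum_lm_l=m-1$. Let $d_v\ge h$ be the spread of the eigenvalues below an internal node $v$. Within one level, $\sum_vd_v\le Mh$.

The vector $\mathbf u$ is obtained at the root from the recursion
$$\mathbf u_v=\cos\varphi_v\,\mathbf u_{v'}+\sin\varphi_v\,\mathbf u_{v''},\qquad\varphi_v\in[0,\pi/2],$$
where $v',v''$ are the children of $v$ and the leaves carry the $\mathbf e_j$. Round each $\varphi_v$ down to a multiple of $h/d_v$, and call the resulting unit vector $\mathbf u'$. Each angle has at most $3d_v/h$ possible values. By Jensen's inequality, the logarithm of the number of choices is at most
$$\sum_lm_l\log\frac{3M}{m_l}\le m\log\frac{3M}m+\sum_l\sqrt{mm_l}\le m\log\frac Mm+Cm.$$
The last expression is at most $CM$, and it is at most $p\log(M/p)+Cp$ when $M\ge p$.

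The spectrum, $\rho$ and the rounded angles determine the orbit of $(\rho\mathbf u',\boldsymbol\Sigma_1)$. Put one point of each such orbit in $\mathcal C_M$. The size bound follows from $\binom{p+M}p\le(e(p+M)/k)^k$ with $k=\min(p,M)$.

To bound the error, round the angles one level at a time, starting at the bottom. Level $l$ acts by an orthogonal map $\mathbf V_l$, a direct sum of planar rotations. The rotation at $v$ has angle at most $h/d_v$ and acts within the eigenspaces below $v$. There $\boldsymbol\Sigma_1$ is within $d_v$ of a scalar matrix in operator norm. Hence the commutator satisfies $\|[\mathbf V_l,\boldsymbol\Sigma_1]\|_F\le3h\sqrt{m_l}$.

The product $\mathbf V$ of these maps sends $\mathbf u$ to $\mathbf u'$, and
$$\|\mathbf V^\top\boldsymbol\Sigma_1\mathbf V-\boldsymbol\Sigma_1\|_F\le3h\sum_l\sqrt{m_l}\le Ch\sqrt p.$$
So $(\rho\mathbf u,\mathbf V^\top\boldsymbol\Sigma_1\mathbf V)$ lies in the encoded orbit and is within $C\sqrt p/M$ of $\theta$. Apply (4). ∎

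### Proof of Proposition IV.6

We locate population eigenvalues from the signs of an unbiased estimate of the characteristic polynomial. Unbiased estimates of its coefficients appear in [17]. The variance calculation below uses Hoeffding's decomposition [18].

**Lemma 4.** *Let $\mathbf Y_1,\ldots,\mathbf Y_n$, $n\ge2p$, be i.i.d. symmetric $p\times p$ matrices with mean $\mathbf A$. Suppose $\operatorname{Var}\operatorname{tr}(\mathbf G\mathbf Y_1)\le v\|\mathbf G\|_F^2$ for all $\mathbf G$. For each real $z$ there is a statistic $F_z$, invariant under a common orthogonal conjugation, such that, if $z$ is not an eigenvalue of $\mathbf A$,*
$$P\big(F_z\det(\mathbf A-z\mathbf I)\le0\big)\le\frac{4v}n\sum_i(\lambda_i(\mathbf A)-z)^{-2}.$$

*Proof.* Let $\mathsf d$ be the symmetric $p$-linear form whose diagonal is the determinant. Let $F_z$ be the average of $\mathsf d(\mathbf Y_{k_1}-z\mathbf I,\ldots,\mathbf Y_{k_p}-z\mathbf I)$ over distinct indices. It is invariant, so we may take $\mathbf A$ diagonal.

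Put $\rho_i=(\lambda_i(\mathbf A)-z)^{-1}$ and $\boldsymbol\zeta_j=\mathbf Y_j-\mathbf A$. Multilinearity gives
$$\frac{F_z}{\det(\mathbf A-z\mathbf I)}=1+\sum_{k=1}^p\binom nk^{-1}\sum_{j_1<\cdots<j_k}g_k(\boldsymbol\zeta_{j_1},\ldots,\boldsymbol\zeta_{j_k}).$$
Here $g_k$ is the symmetric $k$-linear form with diagonal $\sum_{|S|=k}\big(\prod_{i\in S}\rho_i\big)\det\boldsymbol\zeta[S]$, where $\boldsymbol\zeta[S]$ is a principal submatrix. The summands are centered and mutually orthogonal.

As a polynomial in $p^2$ free entries, this diagonal has $k!$ distinct square-free monomials for each $S$. A monomial with coefficient $a$ contributes $a^2/k!$ to the squared Hilbert-Schmidt norm of $g_k$. Therefore
$$\mathbb Eg_k^2\le v^k\|g_k\|_{\rm HS}^2=v^k\sum_{|S|=k}\prod_{i\in S}\rho_i^2\le\frac{(v\sum_i\rho_i^2)^k}{k!}.$$
Since $k!\binom nk\ge(n/2)^k$, the ratio has variance at most $\sum_{k\ge1}x^k$, where $x=2v\sum_i\rho_i^2/n$. If $x\le1/2$, apply Chebyshev's inequality. Otherwise the claim is trivial. ∎

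Let $c_0$ be a small absolute constant, and set
$$m=\min\{p,\lfloor c_0\sqrt t/4\rfloor\},\qquad L=\Big\lfloor\frac{c_0\sqrt t}{2m}\Big\rfloor\ge2,\qquad h=\frac1{2mL}.$$
Split the grid $2+(j-\frac12)h$, $1\le j\le2mL$, into $2m$ consecutive blocks of $L$ points. An element $\omega\in\Omega=\{1,\ldots,L\}^{2m}$ selects one point from each block:
$$\alpha_1<\beta_1<\cdots<\alpha_m<\beta_m.$$
By interlacing, the numbers
$$u_i^2=-\prod_j(\alpha_i-\beta_j)\Big/\prod_{j\ne i}(\alpha_i-\alpha_j)$$
are positive. Comparing characteristic polynomials at the $\alpha_i$ shows that $\operatorname{diag}(\alpha)+\mathbf u\mathbf u^\top$ has eigenvalues $\beta_i$. Taking traces gives $\|\mathbf u\|^2\le1$.

Let $\theta_\omega$ have mean $\boldsymbol\mu=(\mathbf u,\mathbf 0)$ and covariance $\boldsymbol\Sigma=\operatorname{diag}(\alpha,4,\ldots,4)$. Then $p/10\le D(\theta_\omega)\le2p$, so $\theta_\omega\in\Theta$. Each $\alpha_i$ ranges over an interval of length $1/(2m)$, so $D(\theta_\omega)$ varies by $O(1)$. Also $\log|\Omega|\le p\log t$.

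Apply Lemma 4 with $n=\lfloor t/2\rfloor$ to the two sequences
$$\tfrac12(\mathbf x_{2k}-\mathbf x_{2k-1})(\mathbf x_{2k}-\mathbf x_{2k-1})^\top\qquad\text{and}\qquad\mathbf x_k\mathbf x_k^\top.$$
Their means are $\boldsymbol\Sigma$ and $\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\top$, and $v$ is an absolute constant in both cases. Use the test points $z=2+jh\in(2,3)$. Since $\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\pi^2$, the expected total number of wrong signs is at most
$$\frac Ct\Big(\frac m{h^2}+\frac ph\Big)\le Cc_0^2m\le\frac m{10}.$$
Here we used $p\le m/h$, which holds for large $p$, and took $c_0$ small.

Within the block of $\alpha_i$, the sign of $\det(\boldsymbol\Sigma-z\mathbf I)$ is $(-1)^{i-1}$ to the left of $\alpha_i$ and $(-1)^i$ to the right. So the index of $\alpha_i$ is one plus the number of interior test points with the first sign. The same holds for $\beta_i$ with the second matrix. Using the estimated signs gives a rotation-invariant estimator $\hat\omega$ with $\mathbb E\|\hat\omega-\omega\|_1\le m/10$.

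An integer random variable $e$ has entropy at most
$$3\,\mathbb E|e|+\log\sum_{k\in\mathbb Z}\exp(-3|k|)\le3\,\mathbb E|e|+\tfrac1{10}.$$
So, for uniform $\omega$, the mutual information between $\omega$ and $\hat\omega$ is at least $2m\log L-m/2$.

The average divergence in the proposition is the mutual information between $\omega$ and the Haar-rotated data. By invariance and data processing, it is at least $2m\log L-m/2\ge m/2$. If $c_0\sqrt t\ge4p$, then $m=p$ and this is at least $p\log(t/p^2)-Cp$. Otherwise that bound is trivial for large $C$. ∎

## Appendix D. Proofs of the Theorems

Feasibility of $\tau^*$ is (1). By passing to subsequences, we may assume that $b/p^2$ either tends to infinity or stays bounded. Write $T=T_\theta(b)$, $r=T/p$ and $K(t)=tD-I_\theta(t)$.

### Theorem IV.3 and the upper bounds when $b/p^2\to\infty$

By (7), replacing $b$ by $b'$ moves $T$ by $O(p^{-1}\log b)=o(1)$. Theorem IV.3 now follows from (9) and Lemma 2.

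By (5), the root $T^*$ in Lemma 2 for $\Pi^*$ satisfies $K(T^*)=b+R_\theta(T^*)$. So (7) gives
$$0\le D(T^*-T)\le\big(1+O(r^{-1}\log r)\big)R_\theta(T^*).$$
By (1) and Lemma 2,
$$\mathsf{WADD}_\theta(\tau^*)\le W_\theta(b)+T^*-T+o(1).$$
We have $T^*\asymp b/p$. By (3), $R_\theta(T^*)=o(p)$ if $b=o(p^3)$. In general,
$$R_\theta(T^*)\le p\max\{\log(b/p^3),0\}+O(p).$$
Since $\log(b/p^3)\le\log r+O(1)$ and $(\log r)^2/r\to0$, the upper bounds in parts 1 and 3 of Theorem IV.7 follow. The lower bound in part 1 holds because $\tau^*$ is invariant.

### The case $b\asymp p^2$

Now $T\asymp p$, by (6). Convexity of $K$ and $K(0)=0$ give
$$|K(t)-b|\ge(b/T)|t-T|\ge cp|t-T|.$$
Also $b-b'=o(p)$, and (3) gives $R_\theta(t)=o(p+t)$ uniformly in $t$. So (8) holds for $|t-T|\ge1$ for each of $\sigma_\theta(b)$, $\sigma_\theta(b')$ and $\sigma^*=\sigma_{\Pi^*}(b)$. With (9), this proves $W_\theta(b)=T+O(1)$.

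The same tail bounds show that, for fixed $k$,
$$\mathbb E\sigma^*-\mathbb E[\sigma_\theta(b')\wedge N]\le\frac Ck+\sum_{|t-T|\le k}\big[P_\theta(\sigma_\theta(b')\le t)-P_\theta(\sigma^*\le t)\big].$$
It suffices to bound each summand above by $o(1)$. We smooth the stopping event with the Ornstein-Uhlenbeck semigroup. A related device is used for converse bounds in [19].

Fix $\delta\in(0,1)$ and put $\epsilon=\delta/p$. Let $\mathcal A=\{\sigma_\theta(b')\le t\}\subset\mathbb R^{p\times t}$, so that $P_\infty(\mathcal A)\le e^{-b'}$. With $\mathbf X'$ a standard Gaussian matrix, define
$$g(\mathbf X)=P\big(\sqrt{1-\epsilon}\,\mathbf X+\sqrt\epsilon\,\mathbf X'\in\mathcal A\big).$$
This function is rotation invariant. Nelson's hypercontractive inequality [20] states that $\|g\|_{L^2(P_\infty)}\le\|\mathbb 1_{\mathcal A}\|_{L^{2-\epsilon}(P_\infty)}$. Hence
$$P_\infty(g\ge\delta)\le\delta^{-2}e^{-b'(1+\epsilon/2)}.$$

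Under $P_\theta$, the smoothed columns are i.i.d. with law $\mathcal N(\sqrt{1-\epsilon}\,\boldsymbol\mu,(1-\epsilon)\boldsymbol\Sigma+\epsilon\mathbf I)$. By (4), their joint law has divergence at most $Ctp\epsilon^2\le C\delta^2$ from $P_\theta^t$. Pinsker's inequality gives
$$P_\theta(g\ge\delta)\ge\mathbb E_\theta g-\delta\ge P_\theta(\mathcal A)-C\delta.$$

Let $\Lambda_t$ and $\Lambda_t^*$ be the statistics for $\Pi_\theta$ and $\Pi^*$. Since $\epsilon b\ge\delta p/B$, a change of measure gives
$$Q_\theta\big(g\ge\delta,\ \Lambda_t<b+\epsilon b/4\big)\le\delta^{-2}e^{\,b+\epsilon b/4-b'(1+\epsilon/2)}\to0.$$
The difference $\Lambda_t-\Lambda_t^*$ is $\log(dQ_\theta^t/dP_{\Pi^*}^t)$. Under $Q_\theta$, its positive part has mean at most $R_\theta(t)+1=o(p)$. So it exceeds $\epsilon b/4$ with vanishing probability.

All these events are invariant. We conclude that
$$P_\theta(\sigma^*\le t)\ge P_\theta(\Lambda_t^*\ge b)\ge P_\theta(\mathcal A)-C\delta-o(1).$$
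Let $\delta\to0$ and then $k\to\infty$. By (1) and (9), $\mathsf{WADD}_\theta(\tau^*)\le W_\theta(b)+o(1)$.

### The lower bounds in Theorem IV.7

Suppose $\liminf b/p^3>0$. Take the family and the prior $\Pi$ of Proposition IV.6 with $t=\lfloor b/(2p)\rfloor$. Write $D_\omega=D(\theta_\omega)$, $T_\omega=T_{\theta_\omega}(b)$ and $R_\omega(s)=\mathrm{KL}(Q_{\theta_\omega}^s\|P_\Pi^s)$.

The function $R_\omega$ is nondecreasing and at most $\log|\Omega|=o(p^2)$. So $\Pi$ is regular at each $\theta_\omega$. Let $T'_\omega$ be the corresponding root in Lemma 2 at level $b$. Then $T'_\omega\ge T_\omega\ge b/D_\omega\ge t$, and by (5),
$$D_\omega(T_\omega'-T_\omega)=I_{\theta_\omega}(T_\omega')-I_{\theta_\omega}(T_\omega)+R_\omega(T'_\omega)\ge R_\omega(t).$$
Lemmas 2 and 3 and Theorem IV.3 now give, for every feasible $\tau$,
$$\frac1{|\Omega|}\sum_\omega\Big[\sup_{\mathbf U}\mathsf{WADD}_{\mathbf U\theta_\omega}(\tau)-W_{\theta_\omega}(b)\Big]\ge\frac1{|\Omega|}\sum_\omega\frac{R_\omega(t)}{D_\omega}-o(1).$$
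Each bracket is at most $p\Delta(\tau)/D_\omega$, and the $D_\omega$ agree up to a factor $1+O(1/p)$. Proposition IV.6 yields
$$\Delta(\tau)\ge(1-O(1/p))\max\big\{c\min(1,\sqrt{b/p^3}),\ \log(b/p^3)-C\big\}-o(1).$$
This proves part 2, and the lower bound in part 3 for $b\ge p^3$. For $b\le p^3$, use $\Delta(\tau)\ge0$. ∎

### Proof of Corollary IV.8

Here $r\asymp b/p^2\to\infty$. We use the first expansion in Lemma 2. Its error, and the shift from $b$ to $b'$, are both $o(p\log r)$. Applying (1) and Lemma 3 to the point mass gives
$$\mathsf{WADD}_\theta(\tau_c)=b/D+o(p\log r).$$
By (3) and (6),
$$\mathsf{WADD}_\theta(\tau^*)\le\frac{b+(\frac14+o(1))p^2\log r}D,$$
which is the upper bound.

By (9), every feasible invariant rule has delay at least $(b+I_\theta(T))/D-o(p\log r)$. It remains to show that $I_\theta(t)\ge(\frac14-o(1))p^2\log r$ at $t=\lfloor T\rfloor$ when $H$ is continuous.

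For the prior $\Pi_\theta$, $I_\theta(t)$ is the expected divergence of the posterior from the prior. Take $\boldsymbol\Sigma$ diagonal and $\beta=t/\log r$. Lemma 1(b) and (6) give $\beta\,\mathbb E\langle\kappa\rangle_t\le Cp^2$. The Gibbs variational inequality and (4) then give
$$I_\theta(t)\ge-Cp^2-\log\int\exp\Big(-c\beta\sum_{i,j}U_{ij}^2(\lambda_i-\lambda_j)^2\Big)d\mathbf U.$$

Fix $\delta>0$. By continuity of $H$, there is $\eta>0$ such that, for large $p$, each $\lambda_j$ has at most $\delta p$ eigenvalues within distance $\eta$.

Given the earlier columns, column $j$ of $\mathbf U$ is uniform on the unit sphere of a space of dimension $n_j=p-j+1$. This space meets the span of the coordinates with $|\lambda_i-\lambda_j|\ge\eta$ in dimension $k_j\ge n_j-\delta p$. The squared norm of the projection onto the intersection is distributed as $Y=\chi^2_{k_j}/\chi^2_{n_j}$, where the numerator is part of the denominator. The ratio $Y$ is independent of the denominator, which is at most $2p$ with probability at least $1/2$. Hence, for $\alpha>0$,
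$$\mathbb Ee^{-\alpha Y}\le2\,\mathbb Ee^{-\alpha\chi_{k_j}^2/(2p)}=2(1+\alpha/p)^{-k_j/2}.$$
Take $\alpha=c\beta\eta^2$ and integrate the columns in reverse order. This gives
$$I_\theta(t)\ge\Big(\frac14-\frac\delta2\Big)p^2\log\Big(1+\frac{c\eta^2r}{\log r}\Big)-Cp^2.$$
Let $p\to\infty$ and then $\delta\to0$. ∎
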